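# Convergence Rates for Positive Separable Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a random surface can be expanded in a series of separable terms. The first $R$ terms give its best $R$-separable approximation, but their sum need not be positive semi-definite. We ask whether insisting on positivity changes the rate of convergence, and find that it does. When the scores of the expansion decay as $r^{-\tau}$, truncation has error of order $R^{1/2-\tau}$. For $\tau\ge2$ and bounded total variance, the optimal rate for positive semi-definite $R$-separable approximations is $R^{3/4-\tau}$, up to a logarithmic factor. For $\tau>2$, a single covariance with a continuous kernel exhibits this loss at every $R$. Without a bound on the total variance, the optimal uniform rate is $R^{1-\tau}$ for $\tau>2$, and a polynomial uniform rate exists if and only if $\tau>1$. As a consequence, positive semi-definite estimators need polynomially more separable terms to attain the parametric rate.

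## 1 Introduction

We consider the approximation of a random surface's covariance by a short sum of separable terms, under the requirement that the sum is again a covariance. Let $C$ be the covariance of a random element of $\mathcal H_1\otimes\mathcal H_2$, for instance of $L_2([0,1]^2)$. Masak, Sarkar and Panaretos [8] base its estimation on the *separable expansion* and its truncation,
$$
C=\sum_{r\ge1}\sigma_r\,A_r\otimes B_r,\qquad C_R=\sum_{r\le R}\sigma_r\,A_r\otimes B_r .
$$
Here $\sigma_1\ge\sigma_2\ge\dots\ge0$ are the *scores*, and $(A_r)$ and $(B_r)$ are orthonormal systems of Hilbert–Schmidt operators. The cost of storing and applying $C_R$ is proportional to $R$. If $\sigma_r\le r^{-\tau}$ with $\tau>1/2$, its Hilbert–Schmidt error is $O(R^{1/2-\tau})$.

Prediction, simulation and the conjugate gradient method all call for a positive semi-definite operator. The leading term $C_1$ can be chosen to be one [8, 15], but longer truncations may be indefinite. On a finite grid, [8] remedies this by adding a multiple of the identity. That correction is not Hilbert–Schmidt in infinite dimensions, and the convergence rates in [8] concern the uncorrected estimator. This leads to our question:

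> Can the rate $R^{1/2-\tau}$ always be attained by positive semi-definite sums of $R$ separable terms? If not, what is the best rate?

Most related work imposes positivity through the form of the factors. Puchkin and Rakhuba [10] estimate finite sums of Kronecker products with positive semi-definite factors, and Song and Hero [12] study which covariances have this form. In quantum information, exact representations that certify positivity can require arbitrarily more terms than unconstrained ones [5]. The work closest to ours is that of De las Cuevas, Klingler and Netzer [4], who show that many such separations disappear under approximation. Their bounds come from an approximate Carathéodory theorem, and do not exploit the rate of decay of the scores. We constrain only the sum, so our lower bounds apply to all these representations. Finally, Tsiligkaridis and Hero [14] state that soft thresholding of the scores preserves positivity. This would answer our question affirmatively, but it does not hold in general (Remark 1).

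The contributions of this paper are as follows.

1. We give two ways of restoring positivity. The first adds one explicit separable term and has error $O(R^{1-\tau})$. The second adds $O(R)$ terms and has error $O(R^{3/4-\tau}\log^6R)$. Both apply whenever $\tau>1$.

2. We show that the exponent $3/4-\tau$ is optimal for $\tau\ge2$ (Theorem 2). Positivity thus costs a factor $R^{1/4}$, up to logarithms, whatever method is used.

3. We show that the one-term correction has the best rate that can be guaranteed from the scores alone when $\tau>2$. When $\tau\le1$, the scores alone guarantee no polynomial rate (Theorem 3).

4. For $\tau\ge2$, we deduce the minimax rate of positive semi-definite $R$-separable estimators, up to logarithms (Corollary 1).

All proofs are in the appendices.

## 2 Mathematical Background

The spaces $\mathcal H_1,\mathcal H_2$ are real, separable and infinite-dimensional. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The relation $F\preceq G$ means that $G-F$ is self-adjoint and positive semi-definite. A *covariance* is a trace-class operator $C\succeq0$, and $\operatorname{tr}C$ is its total variance. The letters $c,K$ denote positive constants that depend at most on $\tau$ and may change from line to line.

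The operator $A\otimes B$, written $A\,\tilde\otimes\,B$ in [8], maps $x\otimes y$ to $Ax\otimes By$. When tensors are viewed as matrices, it maps $X$ to $AXB^*$. Every Hilbert–Schmidt operator $G$ on $\mathcal H_1\otimes\mathcal H_2$ has a separable expansion, whose scores $\sigma_r(G)$ are the singular values of a linear rearrangement of $G$. The *degree-of-separability* $\operatorname{DoS}(G)$ is the number of non-zero scores. Equivalently, it is the least number of separable terms with sum $G$.

If $G$ is self-adjoint, each pair of factors can be chosen both symmetric or both antisymmetric. We make this choice, so that truncations are self-adjoint.

**Definition 1.** For a covariance $C$, let
$$
e_R(C)=\inf_{\operatorname{DoS}(G)\le R}\|C-G\|_2=\Big(\sum_{r>R}\sigma_r^2\Big)^{1/2},\qquad
e_R^+(C)=\inf_{\operatorname{DoS}(G)\le R,\ G\succeq0}\|C-G\|_2 .
$$

Let $\Pi=\Pi_1\otimes\Pi_2$ be a product of orthogonal projections. The compression $G\mapsto\Pi G\Pi$ preserves positivity and increases no score. Hence
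$$
e_R^+(\Pi C\Pi)\le e_R^+(C), \tag{2.1}
$$
and finite-dimensional examples can be embedded in $\mathcal H_1\otimes\mathcal H_2$ without changing $e_R^+$. Finite-rank compressions also show that requiring $G$ to be trace-class does not change $e_R^+$.

Put $\|G\|_\pi=\sum_r\sigma_r(G)$, so that $\|G\|_\pi\le\operatorname{DoS}(G)^{1/2}\|G\|_2$. For matrices $X,Y$,
$$
|\langle X,GY\rangle|\le\|G\|_\pi\|X\|_\infty\|Y\|_\infty , \tag{2.2}
$$
because $|\operatorname{tr}(X^*AYB^*)|\le\|X^*A\|_2\|YB^*\|_2$. The same norm underlies the cross norm criterion for entanglement [11].

Writing $\sum_r(a_r\otimes I)(I\otimes b_r)$ as a row times a column gives
$$
\Big\|\sum_r a_r\otimes b_r\Big\|_\infty^2\le\Big\|\sum_r a_ra_r^*\Big\|_\infty\Big\|\sum_r b_r^*b_r\Big\|_\infty . \tag{2.3}
$$
The same bound holds with the roles of $a_r$ and $b_r$ exchanged on the right.

## 3 Methodology

If $D\succeq C-C_R$, then $C_R+D\succeq C\succeq0$. We therefore look for small majorants of the discarded tail that have few separable terms.

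### 3.1 Correction by a Single Separable Term

**Proposition 1.** *Let $C$ be a covariance with $\nu=\sum_{r>R}\sigma_r<\infty$, and put*
$$
P=\Big(\sum_{r>R}\sigma_rA_rA_r^*\Big)^{1/2},\qquad Q=\Big(\sum_{r>R}\sigma_rB_r^*B_r\Big)^{1/2}.
$$
*Then $C_R+P\otimes Q\succeq C$ and $\|P\otimes Q\|_2=\nu$. In particular, $e^+_{R+1}(C)\le2\nu$.*

The underlying inequality is a form of the extremal property of the operator geometric mean [2]. Like a ridge, the correction uses one term, but its size does not depend on the grid. For geometrically decaying scores it preserves the rate of truncation. For polynomially decaying scores the bound loses a factor $R^{1/2}$.

### 3.2 Correction by Many Separable Terms

**Proposition 2.** *Let $E$ be self-adjoint on $\mathbb R^n\otimes\mathbb R^n$, and let $\ell=\log_2(2n)$ and $M\in\mathbb N$. Suppose that $\|E\|_\pi\le\nu$ and $\|E\|_2\le\nu M^{-1/2}$. Then there is $D\succeq E$ with*
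$$
\operatorname{DoS}(D)\le4\ell^4M,\qquad\|D\|_2\le K\ell^5\,\nu M^{-1/4}.
$$

The construction cuts $E$ into at most $\ell^4$ blocks $F$ and uses $F+F^*\preceq xI+x^{-1}F^*F$ for each. Random sampling gives a majorant of $F^*F$ with $O(M)$ terms, at a cost of order $M^{-1/2}$. Optimizing over $x$ takes the square root of this cost, which produces the exponent $1/4$.

### 3.3 A Covariance That Resists Correction

The square root cannot be avoided, even by methods that do not start from $C_R$.

**Example 1.** Let $n\ge2$, and let $\xi$ be an $n\times n$ matrix of independent standard Gaussians. Form the block-diagonal matrix
$$
X=\operatorname{diag}\big(n^{-1/2}\operatorname{tr}\xi,\ \ \xi,\ \ \underbrace{n^{-3/2}\xi,\dots,n^{-3/2}\xi}_{n\text{ copies}}\big),
$$
of order $1+n+n^2$. Denote its covariance by $\Gamma_n$.

**Proposition 3.** *The covariance $\Gamma_n$ has trace $n^2+2$. Its non-zero scores are*
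$$
n,\qquad1,\qquad n^{-1/2}\ \ (4n\text{ times}),\qquad n^{-2}\ \ (3n^2\text{ times}).
$$
*For every $R\le n^2/2$, we have $e_R^+(\Gamma_n)\ge n^{-1/2}/16$.*

Thus $4n+2$ terms approximate $\Gamma_n$ to within $\sqrt3/n$, whereas every positive semi-definite sum of $n^2/2$ terms is worse by a factor of order $\sqrt n$. The obstruction is the covariance between the first entry of $X$ and the damped copies of $\xi$. It is small and needs $n^2$ terms. It cannot be discarded cheaply, because both parts are tied to $\xi$ by exact linear relations.

**Remark 1.** Soft thresholding the scores of $\Gamma_n$ at $n^{-2}$ leaves $4n+2$ terms and has error at most $\sqrt6/n$. For large $n$, Proposition 3 forces the result to have a negative eigenvalue. By continuity, the same holds in a neighbourhood of $\Gamma_n$, which a non-singular Wishart matrix hits with positive probability. Hence the almost sure positivity stated in [14, Theorem 1(2)] does not hold in general.

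## 4 Asymptotic Theory

For $\tau>1/2$, define
$$
\mathcal D_\tau=\{C\text{ a covariance}:\ \sigma_r(C)\le r^{-\tau}\text{ for all }r\},\qquad
\mathcal C_\tau=\{C\in\mathcal D_\tau:\ \operatorname{tr}C\le1\}.
$$
Every covariance with $\sigma_r=O(r^{-\tau})$ is a multiple of an element of $\mathcal C_\tau$. On both classes, $e_R(C)\le KR^{1/2-\tau}$.

### 4.1 Bounded Total Variance

Proposition 2 depends on the dimension only through its logarithm. For a covariance, the total variance can take the place of the dimension.

**Theorem 1.** *Let $C$ be a covariance, $R\in\mathbb N$ and $0<\nu<\infty$. If $\sum_{r>R}\sigma_r\le\nu$, then*
$$
e^+_{3R}(C)\le K\,\frac{\nu}{R^{1/4}}\,\log^6\Big(2R+\frac{\operatorname{tr}C}{\nu}\Big),
$$
*where $K$ is an absolute constant.*

Together with Example 1, this gives our main result.

**Theorem 2.** *Let $\tau\ge2$. For all $R\in\mathbb N$,*
$$
cR^{3/4-\tau}\ \le\ \sup_{C\in\mathcal C_\tau}e_R^+(C)\ \le\ KR^{3/4-\tau}\log^6(2R).
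$$
*The upper bound holds for every $\tau>1$. If $\tau>2$, there is a single $C\in\mathcal C_\tau$ on $L_2([0,1]^2)$, with a continuous kernel, such that $e_R^+(C)\ge cR^{3/4-\tau}$ for all $R$.*

Since the exponents differ, the loss cannot be recovered by allowing a constant multiple of $R$ terms.

### 4.2 Unrestricted Total Variance

The truncation error depends on the scores only. The next theorem shows that the total variance cannot be dropped from Theorem 1.

**Theorem 3.** *Let $\Phi_\tau(R)=\sup_{C\in\mathcal D_\tau}e_R^+(C)$. For all $R\in\mathbb N$:*

1. *If $\tau>2$, then $cR^{1-\tau}\le\Phi_\tau(R)\le KR^{1-\tau}$.*
2. *If $1<\tau\le2$, then $cR^{2-2\tau}\le\Phi_\tau(R)\le KR^{1-\tau}$.*
3. *If $1/2<\tau\le1$, then $\Phi_\tau(R)\ge c\,\{\log(2R)\}^{-7/2}$.*

A polynomial rate therefore holds uniformly on $\mathcal D_\tau$ exactly when $r^{-\tau}$ is summable. Without positivity, square-summability suffices. The examples behind Theorem 3 have dimension exponential in a power of $R$, which is why they are compatible with Theorem 1.

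**Remark 2.** We do not know whether a logarithmic factor is needed in Theorem 2. We also leave open the exact exponents for $\mathcal C_\tau$ with $\tau<2$, and for $\mathcal D_\tau$ with $1<\tau\le2$.

### 4.3 Estimation

Let $X_1,\dots,X_N$ be independent, fully observed, centred Gaussian surfaces with covariance $C$.

**Corollary 1.** *Let $\tau\ge2$. With the infimum taken over all estimators satisfying $\widehat G\succeq0$ and $\operatorname{DoS}(\widehat G)\le R$,*
$$
c\big(R^{3/4-\tau}+N^{-1/2}\big)\le\inf_{\widehat G}\sup_{C\in\mathcal C_\tau}\mathbb E\|\widehat G-C\|_2\le K\big(R^{3/4-\tau}\log^6(2R)+N^{-1/2}\big).
$$
*Without the constraint $\widehat G\succeq0$, the minimax risk is of order $R^{1/2-\tau}+N^{-1/2}$.*

The degree-of-separability needed for the parametric rate thus rises from $N^{1/(2\tau-1)}$ to $N^{2/(4\tau-3)}$, up to logarithms. For $\tau=2$, these are $N^{1/3}$ and $N^{2/5}$. The upper bound uses constrained least squares, and we make no claim about its computational cost.

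## Appendices

### A Proofs of the Results in Section 3

*Proof of Proposition 1.* We have $\operatorname{tr}P^2=\operatorname{tr}Q^2=\nu$, so $\|P\otimes Q\|_2=\nu$. Let $E=C-C_R$, and for $\epsilon>0$ let $P_\epsilon=P+\epsilon I$ and $Q_\epsilon=Q+\epsilon I$. By (2.3),
$$
Y=\sum_{r>R}\sigma_r\,(P_\epsilon^{-1}A_r)\otimes(B_rQ_\epsilon^{-1})
$$
is a contraction. Conjugating $Y$ by $P_\epsilon^{1/2}\otimes Q_\epsilon^{-1/2}$ gives $S^{-1/2}ES^{-1/2}$, where $S=P_\epsilon\otimes Q_\epsilon$. This operator is self-adjoint and has spectral radius at most one. Hence $E\preceq S$, and letting $\epsilon\to0$ gives $E\preceq P\otimes Q$. The last claim follows from $\|E\|_2\le\nu$. ∎

We next use [13, Theorem 1.5]. Let $Z_j$ be fixed $d\times d$ matrices, let $g_j$ be independent standard Gaussians or independent random signs, and put $v=\max\{\|\sum Z_jZ_j^*\|_\infty,\|\sum Z_j^*Z_j\|_\infty\}$. Then $\mathbb P(\|\sum g_jZ_j\|_\infty\ge t)\le2d\,e^{-t^2/(2v)}$. Integration gives
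$$
\Big(\mathbb E\Big\|\sum_j g_jZ_j\Big\|_\infty^4\Big)^{1/4}\le K\sqrt{v\log(2d)}. \tag{A.1}
$$
The following lemma is an instance of Maurey's empirical method.

**Lemma A.1.** *Let $W=\sum_j\alpha_j\otimes\beta_j$ be self-adjoint, with finitely many square factors of order at most $n$. Suppose that $\sum\alpha_j\alpha_j^*$ and $\sum\alpha_j^*\alpha_j$ are at most $a^2I$, and that the corresponding sums for $\beta_j$ are at most $b^2I$. Then, for each $M\in\mathbb N$, there is a self-adjoint $\widetilde W$ with*
$$
\operatorname{DoS}(\widetilde W)\le2M,\qquad\|W-\widetilde W\|_\infty\le K\ell^{3/2}ab\,M^{-1/2},\qquad \ell=\log_2(2n).
$$

*Proof.* Let $Z=(\sum g_j\alpha_j)\otimes(\sum g_j\beta_j)$, with the same standard Gaussians in both factors. Then $\mathbb EZ=W$. By (A.1) and the Cauchy–Schwarz inequality, $\mathbb E\|Z\|_\infty^2\le K\ell^2a^2b^2$.

Take independent copies $Z_1,\dots,Z_M$ and independent random signs $\varepsilon_s$. Symmetrization, followed by (A.1) conditionally on the $Z_s$, gives
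$$
\mathbb E\Big\|\frac1M\sum_sZ_s-W\Big\|_\infty\le\frac2M\,\mathbb E\Big\|\sum_s\varepsilon_sZ_s\Big\|_\infty\le\frac{K\sqrt\ell}M\Big(\sum_s\mathbb E\|Z_s\|_\infty^2\Big)^{1/2}\le\frac{K\ell^{3/2}ab}{\sqrt M}.
$$
Choose a realization of the average satisfying this bound, and let $\widetilde W$ be its self-adjoint part. ∎

*Proof of Proposition 2.* Rescale so that $\nu=1/2$. Then $E=\sum_ra_r\otimes b_r$ with $\sum\|a_r\|_2^2=\sum\|b_r\|_2^2\le1/2$.

The matrix $\sum(a_ra_r^*+a_r^*a_r)$ has trace at most one, so its $j$-th largest eigenvalue is at most $1/j$. Group its eigenvectors according to $2^i\le j<2^{i+1}$. This splits $\mathbb R^n$ into at most $\ell$ subspaces, and on a subspace of dimension $p$ the matrix is at most $I/p$. Split the second copy of $\mathbb R^n$ in the same way, using the $b_r$.

Now $E$ consists of at most $\ell^4$ blocks. Consider one block $F$, mapping $\mathcal V'=\mathbb R^{p'}\otimes\mathbb R^{q'}$ to $\mathcal V=\mathbb R^p\otimes\mathbb R^q$. Denoting the corresponding blocks of the factors again by $a_r,b_r$, we have $F=\sum a_r\otimes b_r$ and
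$$
\sum a_ra_r^*\preceq\frac Ip,\qquad\sum a_r^*a_r\preceq\frac I{p'},\qquad\sum b_rb_r^*\preceq\frac Iq,\qquad\sum b_r^*b_r\preceq\frac I{q'}.
$$
We will majorize $F+F^*$. Replacing $F$ by $F^*$ if necessary, assume that $d=pq\le d'=p'q'$. The two versions of (2.3) give
$$
\|F\|_\infty^2\le\min\Big\{\frac1{pq'},\frac1{p'q}\Big\}\le(dd')^{-1/2}\le\frac1d .
$$
Hence $W=F^*F$ satisfies $\|W\|_2\le\|F\|_\infty\|E\|_2\le(Md)^{-1/2}$.

Moreover, $W=\sum_{r,s}a_r^*a_s\otimes b_r^*b_s$, and
$$
\sum_{r,s}(a_r^*a_s)^*(a_r^*a_s)=\sum_{r,s}(a_r^*a_s)(a_r^*a_s)^*=\sum_ra_r^*\Big(\sum_sa_sa_s^*\Big)a_r\preceq\frac I{pp'}.
$$
The corresponding bound for the right factors is $I/(qq')$. Lemma A.1 yields $\widetilde W$ on $\mathcal V'$ with
$$
\|W-\widetilde W\|_\infty\le\lambda:=K\ell^{3/2}(Mdd')^{-1/2}.
$$
Therefore $W'=\widetilde W+\lambda I_{\mathcal V'}$ satisfies $W'\succeq W$ and
$$
\|W'\|_2\le\|W\|_2+2\lambda\sqrt{d'}\le\eta/\sqrt d,\qquad\eta:=K\ell^{3/2}M^{-1/2}.
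$$
Extend all these operators by zero, and put $x=(\eta/d)^{1/2}$. Since $F$ takes values in $\mathcal V$,
$$
F+F^*\preceq xI_{\mathcal V}+x^{-1}F^*F\preceq xI_{\mathcal V}+x^{-1}W'=:D_F .
$$
Here $\operatorname{DoS}(D_F)\le2M+2\le4M$ and $\|D_F\|_2\le2\sqrt\eta$. As $E=\frac12\sum_F(F+F^*)$, the operator $D=\frac12\sum_FD_F$ has the required properties. ∎

*Proof of Proposition 3.* Let $J_1,\dots,J_n:\mathbb R^n\to\mathbb R^{n^2}$ be the inclusions of the $n$ copies. Then $U=n^{-1/2}\sum_lJ_l\otimes J_l$ is an isometry. Relative to $\mathbb R\oplus\mathbb R^n\oplus\mathbb R^{n^2}$, the diagonal blocks of $X$ are
$$
X_0=n^{-1/2}\operatorname{tr}\xi,\qquad X_1=\xi,\qquad X_2=n^{-1}U\xi .
$$
Their total variances are $1$, $n^2$ and $1$. Viewing coordinate vectors $e_i$ as one-column matrices, their cross-covariances are as follows.

| Block | Operator | Non-zero scores |
|---|---|---|
| $(1,1)$ | $I_n\otimes I_n$ | $n$, once |
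| $(0,0)$ | $1$ | $1$, once |
| $(1,0)$ | $n^{-1/2}\sum_{i\le n}e_i\otimes e_i$ | $n^{-1/2}$, $n$ times |
| $(2,1)$ | $n^{-3/2}\sum_lJ_l\otimes J_l$ | $n^{-1/2}$, $n$ times |
| $(2,0)$ | $n^{-2}\sum_{i\le n^2}e_i\otimes e_i$ | $n^{-2}$, $n^2$ times |
| $(2,2)$ | $n^{-3}\sum_{k,l}J_kJ_l^*\otimes J_kJ_l^*$ | $n^{-2}$, $n^2$ times |

The remaining three blocks are adjoints of these. Different blocks have orthogonal left factors and orthogonal right factors, which gives the stated scores.

Now let $G\succeq0$ have $\operatorname{DoS}(G)\le n^2/2$. Put $\Delta=G-\Gamma_n$ and $\delta=\|\Delta\|_2$. Since $\operatorname{DoS}(\Delta)\le9n^2$, we have $\|\Delta\|_\pi\le3n\delta$.

The matrix $e=\operatorname{diag}(1,0,0)$ has rank one, so the matrix $Ge$ has rank at most $n^2/2$. Let $\Pi$ be the orthogonal projection onto the kernel of the lower right $n^2\times n^2$ block of $Ge$. Then $\operatorname{tr}\Pi\ge n^2/2$. Define
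$$
\psi=\operatorname{diag}(0,0,\Pi/n),\qquad\omega=\operatorname{diag}(0,I_n/\sqrt n,0),\qquad\rho=\operatorname{diag}(0,U^*\Pi/n^2,0).
$$
These satisfy $\|\psi\|_2\le1$, $\|\psi\|_\infty\le1/n$, $\|\omega\|_\infty=n^{-1/2}$ and $\|\rho\|_2\le1/n$. By the choice of $\Pi$, we have $\langle\psi,Ge\rangle=0$. Hence
$$
|\langle\psi,\Delta e\rangle|=\langle\psi,\Gamma_ne\rangle=\frac{\operatorname{tr}\Pi}{n^3}\ge\frac1{2n}. \tag{A.2}
$$

The matrices $\phi=e-\omega$ and $\chi=\psi-\rho$ are orthogonal to every realization of $X$, so they lie in the kernel of $\Gamma_n$. Using (2.2) for $\langle\psi,\Delta\psi\rangle$ and $\|\Delta\|_\infty\le\delta$ for the other terms, we obtain
$$
\langle\phi,G\phi\rangle=\langle\phi,\Delta\phi\rangle\le2\delta,\qquad
\langle\chi,G\chi\rangle=\langle\chi,\Delta\chi\rangle\le\frac{3\delta}n+\frac{2\delta}n+\frac\delta{n^2}\le\frac{6\delta}n .
$$
Because $G\succeq0$, the Cauchy–Schwarz inequality gives
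$$
|\langle\chi,\Delta\phi\rangle|=|\langle\chi,G\phi\rangle|\le\sqrt{12}\,\delta/\sqrt n .
$$
Also $|\langle\rho,\Delta\phi\rangle|\le\sqrt2\,\delta/n\le\delta/\sqrt n$, and (2.2) gives $|\langle\psi,\Delta\omega\rangle|\le3\delta/\sqrt n$. Therefore
$$
|\langle\psi,\Delta e\rangle|=|\langle\chi,\Delta\phi\rangle+\langle\rho,\Delta\phi\rangle+\langle\psi,\Delta\omega\rangle|\le8\delta/\sqrt n .
$$
Comparison with (A.2) yields $\delta\ge n^{-1/2}/16$. ∎

### B Proofs of the Results in Sections 4.1 and 4.3

*Proof of Theorem 1.* Assume $t=\operatorname{tr}C>0$, and let $E=C-C_{2R}$. Since $\sigma_{2R}\le\nu/R$, we have $\|E\|_\pi\le\nu$ and $\|E\|_2\le\nu/\sqrt R$.

We first reduce to finite dimensions. For every finite-rank $F$,
$$
\sigma_r\langle A_r,F\rangle=\langle C,F\otimes B_r\rangle\le t\|F\|_\infty .
$$
Thus $\|A_r\|_1\le t/\sigma_r$ whenever $\sigma_r>0$, and likewise for $B_r$. Their best rank-$d$ approximations $A_r',B_r'$ therefore have Hilbert–Schmidt error at most $t/(\sigma_r\sqrt d)$. For $d=\lceil16R^3t^2/\nu^2\rceil$, the operator $C'=\sum_{r\le2R}\sigma_rA_r'\otimes B_r'$ satisfies
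$$
\|C-C'\|_2\le\frac\nu{\sqrt R}+\frac{4Rt}{\sqrt d}\le\frac{2\nu}{\sqrt R}.
$$

Let $\Pi_1$ be an orthogonal projection of rank $n=4Rd$ whose range contains the ranges of all the $A_r'$ and their adjoints. Define $\Pi_2$ similarly, and let $\Pi=\Pi_1\otimes\Pi_2$. Compression by $\Pi$ is an orthogonal projection on the Hilbert–Schmidt operators, and it fixes $C'$. Hence $\|C-\Pi C\Pi\|_2\le2\nu/\sqrt R$. Note that
$$
\ell=\log_2(2n)\le K\log(2R+t/\nu).
$$

If $R<4\ell^4$, the theorem follows from Proposition 1. Otherwise, apply Proposition 2 to $\Pi E\Pi$ with $M=\lfloor R/(4\ell^4)\rfloor$, and set $G=\Pi C_{2R}\Pi+D$. Then $G\succeq\Pi C\Pi\succeq0$ and $\operatorname{DoS}(G)\le3R$. Finally,
$$
\|G-C\|_2\le\|D\|_2+\|E\|_2+\|C-\Pi C\Pi\|_2\le K\ell^6\nu R^{-1/4}+3\nu R^{-1/2}.\qquad∎
$$

*Proof of Theorem 2.* For $R\ge3$, the upper bound is Theorem 1 applied at $R'=\lfloor R/3\rfloor$ with $\nu=(R')^{1-\tau}/(\tau-1)$. For $R<3$, approximate by zero.

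For the lower bound, let $\tau\ge2$ and $C^{(n)}=n^{2-2\tau}\Gamma_n$. By Proposition 3, $\operatorname{tr}C^{(n)}\le2n^{4-2\tau}$. The first two scores of $C^{(n)}$ are at most $1/n$, the next $4n$ are at most $n^{-\tau}$, and the last $3n^2$ equal $n^{-2\tau}$. It follows that $6^{-\tau}C^{(n)}\in\mathcal C_\tau$. Given $R$, choose a power of two $n$ with $2R\le n^2<8R$. Then
$$
e_R^+(C^{(n)})\ge n^{3/2-2\tau}/16\ge cR^{3/4-\tau}. \tag{B.1}
$$

Now let $\tau>2$. Realize $C^{(2)},C^{(4)},C^{(8)},\dots$ on disjoint sets of trigonometric basis functions in each variable, and let $C$ be their sum. Its trace is finite, and its scores are those of the summands taken together. None exceeds one, and the number exceeding $s\in(0,1)$ is at most
$$
\sum_{n=2,4,8,\dots}\Big(2\cdot\mathbf 1\{n<s^{-1}\}+4n\,\mathbf 1\{n<s^{-1/\tau}\}+3n^2\,\mathbf 1\{n^2<s^{-1/\tau}\}\Big)\le Ks^{-1/\tau}.
$$
So a constant multiple of $C$ lies in $\mathcal C_\tau$. By (2.1) and (B.1), it satisfies the lower bound at every $R$.

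It remains to check continuity. The value at any point of the surface with coefficient matrix $X$ is $\langle X,Y\rangle$, for a matrix $Y$ with entries bounded by $2$. The blocks $X_0,X_1,X_2$ contribute standard deviations of at most $2$, $2n$ and $2n$. The kernel of $C^{(n)}$ is thus a trigonometric polynomial bounded by $36n^{4-2\tau}$, and the series of kernels converges uniformly. ∎

*Proof of Corollary 1.* The empirical covariance $\widehat C_N=N^{-1}\sum_i\langle X_i,\cdot\rangle X_i$ satisfies
$$
\mathbb E\|\widehat C_N-C\|_2^2\le\mathbb E\|X_1\|^4/N\le3/N .
$$
Fix a dense sequence in the set of admissible operators. Let $\widehat G$ be its first element whose distance to $\widehat C_N$ is within $N^{-1/2}$ of the infimum. Then
$$
\|\widehat G-C\|_2\le e_R^+(C)+2\|\widehat C_N-C\|_2+N^{-1/2}.
$$

Conversely, every admissible estimator has error at least $e_R^+(C)$. Let $P_1,P_2,\dots$ be mutually orthogonal rank-one projections, and put $C_0=\frac12P_1\otimes P_1$. The covariances $(1+N^{-1/2})C_0$ and $C_0$ belong to $\mathcal C_\tau$ and are $N^{-1/2}/2$ apart. The Kullback–Leibler divergence between the corresponding samples is at most $1/4$, so Le Cam's two-point method gives the lower bound $cN^{-1/2}$. Theorem 2 now proves the first claim.

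The second claim follows in the same way, with $e_R$ in place of $e_R^+$. The order $R^{1/2-\tau}$ is attained by a multiple of $\sum_rr^{-\tau}P_r\otimes P_r$. ∎

### C Proof of Theorem 3

The upper bounds follow from Proposition 1. Since $\Phi_\tau$ is non-increasing, it suffices to prove the lower bounds for large $R$. Throughout, $\Omega=\{\pm m^{-1/2}\}^m$ carries the uniform probability measure. We call $u,v\in\Omega$ *close* if $\langle u,v\rangle\ge1/2$.

#### C.1 Low-Rank Functions on Close Pairs

We use the Yao–Yao theorem [16] in the form given in [7, Theorem 3, Propositions 4 and 5]. For an absolutely continuous probability measure $\mu$ on $\mathbb R^k$, there are a point $z_0$ and $2^k$ regions of measure $2^{-k}$ such that every closed half-space containing $z_0$ contains a region. The point $z_0$ lies in every convex set of full measure. The idea of using this theorem to find large product sets comes from [1].

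**Lemma C.1.** *Suppose that $F:\Omega\times\Omega\to\mathbb R$ has matrix rank at most $k$, where $k+1\le m/24$. Then $F(u,v)\le4\,\mathbb E|F|$ for some close pair $u,v$.*

*Proof.* Write $F(u,v)=\langle f(u),g(v)\rangle$ with vectors in $\mathbb R^k$. Fix $\delta>\mathbb E|F|$, and define the seminorm $|z|_*=\mathbb E_v|\langle z,g(v)\rangle|$. The set $\Omega_0=\{u:|f(u)|_*<2\delta\}$ has probability at least $1/2$.

Let $\mu$ be the law of $f(u)+\zeta$, where $u$ is uniform on $\Omega_0$ and $\zeta$ is independent and uniform on the ball of radius $\epsilon$. For small $\epsilon$, this measure is supported in $\{|z|_*\le2\delta\}$, so $|z_0|_*\le2\delta$. Consequently, at least half of all $v$ satisfy $\langle z_0,g(v)\rangle\le4\delta$. For each of them, the set $\{z:\langle z,g(v)\rangle\le4\delta\}$ contains a region.

Some region is therefore shared by a set $\mathcal B$ of such $v$ with $\mathbb P(\mathcal B)\ge2^{-k-1}$. Let $\mathcal A$ consist of those $u\in\Omega_0$ for which $f(u)$ is within $\epsilon$ of that region. Then $\mathbb P(\mathcal A)\ge2^{-k-1}$, and $F\le4\delta+\epsilon\max_v\|g(v)\|$ on $\mathcal A\times\mathcal B$.

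Let $d$ be the Hamming distance between $\mathcal A$ and $\mathcal B$. The bounded differences inequality [9], applied to the distance from $\mathcal A$, gives $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-d^2/m}$. Hence $d^2\le m(k+1)\log4\le m^2/16$, so $\mathcal A\times\mathcal B$ contains a close pair. As $\Omega$ is finite, we may let $\epsilon\to0$ and $\delta\downarrow\mathbb E|F|$. ∎

#### C.2 Construction of the Covariance

We build an operator $T$ with $O(\log m)$ separable terms that has many negative directions over each close pair. The construction adapts Kitaev's clock Hamiltonian [6].

Let $\theta=2^{-14}$, and choose $n=2^L$ with $4m\le\theta n<8m$. Let $\Pi$ be an orthogonal projection of rank $\theta n$ on $\mathbb R^n$. For independent standard Gaussian $n\times n$ matrices $Z_i$, put
$$
\gamma(w)=n^{-1/2}\sum_{i\le m}w_iZ_i\Pi .
$$
The singular values of a standard Gaussian $n\times\theta n$ matrix lie within $2\sqrt{\theta n}$ of $\sqrt n$, except with probability at most $2e^{-\theta n/2}$ [3, Theorem II.13]. There are at most $3^m$ vectors $w=u\pm v$ with $u,v\in\Omega$, and $2\cdot3^me^{-2m}<1$. We can therefore fix the $Z_i$ so that
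$$
\|\gamma(w)^*\gamma(w)-\|w\|^2\Pi\|_\infty\le\|w\|^2/16
$$
for all these $w$. In particular, $\|\gamma(u)\|_\infty^2\le17/16$. By polarization, $V=\gamma(u)^*\gamma(v)\otimes I$ satisfies
$$
\big|\langle z,Vz\rangle-\langle u,v\rangle\|(\Pi\otimes I)z\|^2\big|\le\|z\|^2/16,\qquad z\in\mathbb R^n\otimes\mathbb R^n. \tag{C.1}
$$

Identify $\mathbb R^n$ with $(\mathbb R^2)^{\otimes L}$. Let $S_l$ exchange the $l$-th copies of $\mathbb R^2$ in the two factors of $\mathbb R^n\otimes\mathbb R^n$. Each $S_l$ is a sum of four separable terms, and $S_L\cdots S_1$ exchanges the two factors. Let $h=2L+2\asymp\log(2m)$ and
$$
(V_1,\dots,V_h)=\big(S_1,\dots,S_L,\ I\otimes\gamma(v),\ S_1,\dots,S_L,\ \gamma(u)^*\otimes I\big).
$$
Then $V_h\cdots V_1=V$, and every product of consecutive $V_j$ has norm at most $\sqrt2$.

Fix $\eta\in(0,1]$. For $x=(x_0,\dots,x_h)$ with $x_j\in\mathbb R^n\otimes\mathbb R^n$, put $r_1=x_1-\eta V_1x_0$ and $r_j=x_j-V_jx_{j-1}$ for $j\ge2$. Define self-adjoint operators by
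$$
\langle x,T_{uv}x\rangle=\frac{8h}{\eta^2}\sum_{j=1}^h\|r_j\|^2-\frac1\eta\langle x_0,x_h\rangle+\frac18\|x_0\|^2,\qquad
\langle x,E_{uv}x\rangle=\langle u,v\rangle\|(\Pi\otimes I)x_0\|^2 .
$$
The vector $r=x_h-\eta Vx_0=\sum_jV_h\cdots V_{j+1}r_j$ satisfies $\|r\|^2\le2h\sum_j\|r_j\|^2$. With (C.1), this gives
$$
\langle x,(T_{uv}+E_{uv})x\rangle\ge\frac4{\eta^2}\|r\|^2-\frac1\eta\|x_0\|\|r\|+\frac1{16}\|x_0\|^2=\Big(\frac{2\|r\|}\eta-\frac{\|x_0\|}4\Big)^2\ge0 .
$$

Let $\mathcal V=\bigoplus_{u\in\Omega}\mathcal V_u$, where $\mathcal V_u=\bigoplus_{j=0}^h\mathbb R^n$. Place $x_j$ in the product of the $j$-th summands of $\mathcal V_u$ and $\mathcal V_v$, and extend $T_{uv}$ and $E_{uv}$ by zero to $\mathcal V_u\otimes\mathcal V_v$. Let $T$ and $E$ be their direct sums over $(u,v)$, acting on $\mathcal V\otimes\mathcal V$. Put $\kappa=2^mn$.

In each $V_j$, the left factors depend only on $u$ and the right factors only on $v$. With respect to the index $j$, the operator $T$ therefore has $h+1$ diagonal blocks with at most two separable terms each, $2h$ adjacent blocks with at most four, and two corner blocks with one. Also $\|T\|_\infty\le Kh\eta^{-2}$ and $\operatorname{rank}T\le(h+1)\kappa^2$. Hence
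$$
\operatorname{DoS}(T)\le12h,\qquad\|T\|_2\le K\kappa h^{3/2}\eta^{-2}.
$$
Expanding $\langle u,v\rangle=\sum_iu_iv_i$ shows that $E$ has $m$ non-zero scores, each equal to $\sqrt\theta\,\kappa/m$.

Consider the covariance $C=\epsilon\kappa^{-1}(T+E)$. Its first $12h$ scores are at most $K\epsilon h^{3/2}\eta^{-2}$, the next $m$ are at most $\epsilon/m$, and the rest vanish. For large $m$, it follows that $C\in\mathcal D_\tau$ if
$$
\epsilon=c\min\{\eta^2h^{-3/2-\tau},\ m^{1-\tau}\} \tag{C.2}
$$
with $c$ sufficiently small.

#### C.3 The Lower Bounds

Let $G\succeq0$ act on $\mathcal V\otimes\mathcal V$, with $\operatorname{DoS}(G)\le R$. Put
$$
D=\kappa\epsilon^{-1}G-T,\qquad k=R+12h,\qquad\delta=\|D\|_2/\kappa .
$$
Then $\operatorname{DoS}(D)\le k$ and $\|G-C\|_2\ge\epsilon(\delta-m^{-1/2})$. In both cases below we show that $\delta\ge\theta/32$. This gives $\Phi_\tau(R)\ge c\epsilon$ for large $R$.

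Write $D=\sum_{s\le k}a_s\otimes b_s$ with
$$
\sum_s\|a_s\|_2^2=\sum_s\|b_s\|_2^2=\|D\|_\pi\le\sqrt k\,\kappa\delta .
$$
Let $a_s^u$ and $b_s^v$ be the compressions of the factors to $\mathcal V_u$ and $\mathcal V_v$. Put $D_{uv}=\sum_sa_s^u\otimes b_s^v$ and $d(u,v)=\|D_{uv}\|_2/n$. Then $\mathbb E\,d^2\le\delta^2$, and positivity of $G$ gives $D_{uv}\succeq-T_{uv}$.

Let $J$ map $z\in\mathbb R^n\otimes\mathbb R^n$ to the vector $x$ with $x_0=(\Pi\otimes I)z$ and $r_1=\dots=r_h=0$. Let $J_0$ retain only the component $x_0$. Then $\|J_0\|_\infty\le1$ and $\|J-J_0\|_\infty\le\beta:=\eta\sqrt{2h}$. For a close pair, (C.1) gives
$$
\langle Jz,T_{uv}Jz\rangle\le\Big(-\frac12+\frac1{16}+\frac18\Big)\|x_0\|^2\le-\frac14\|x_0\|^2 .
$$
Hence $n^{-2}\operatorname{tr}(J^*D_{uv}J)\ge\theta/4$.

Define $F(u,v)=n^{-2}\operatorname{tr}(J_0^*D_{uv}J_0)$. This function has matrix rank at most $k$, because each term $a_s\otimes b_s$ contributes a function of $u$ times a function of $v$. The trace of an operator on $\mathbb R^n\otimes\mathbb R^n$ is bounded by $n$ times its Hilbert–Schmidt norm. It follows that $|F|\le d$, and that
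$$
\theta/4\le F(u,v)+(2\beta+\beta^2)\,d(u,v)\qquad\text{for every close pair.} \tag{C.3}
$$

*The case $\tau>2$.* Take $m=50R$ and $\eta=(2hm)^{-1/2}$, so that $\beta=m^{-1/2}$. Since $\tau>2$, (C.2) gives $\epsilon\asymp R^{1-\tau}$. Let
$$
a(u)=\Big(n^{-1}\sum_s\|a_s^u\|_2^2\Big)^{1/2},\qquad b(v)=\Big(n^{-1}\sum_s\|b_s^v\|_2^2\Big)^{1/2}.
$$
Then $d(u,v)\le a(u)b(v)$, and both $\mathbb Ea^2$ and $\mathbb Eb^2$ are at most $\sqrt k\,\delta$. The function
$$
F'(u,v)=F(u,v)+3m^{-1/2}a(u)b(v)
$$
has rank at most $k+1$. By (C.3), it is at least $\theta/4$ on every close pair. For large $R$ we have $k+2\le m/24$, and so
$$
\mathbb E|F'|\le\delta+3\sqrt{k/m}\,\delta\le2\delta .
$$
Lemma C.1 gives $\theta/4\le8\delta$, which proves part 1.

*The case $1\le\tau\le2$.* Take $m=50R^2$ and $\eta=(2h)^{-1/2}$, so that $\beta=1$. By (C.3), $d\ge\theta/16$ on every close pair. The function
$$
d(u,v)^2=n^{-2}\sum_{s,s'}\langle a_s^u,a_{s'}^u\rangle\langle b_s^v,b_{s'}^v\rangle
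$$
has rank at most $k^2$, and $k^2+1\le m/24$ for large $R$. Lemma C.1 gives $(\theta/16)^2\le4\delta^2$, that is, $\delta\ge\theta/32$.

By (C.2), $\epsilon\asymp R^{2-2\tau}$ when $\tau>1$, which proves part 2. When $\tau=1$, we have $\epsilon\asymp(\log R)^{-7/2}$. Part 3 follows, because $\mathcal D_1\subset\mathcal D_\tau$ for $\tau\le1$. ∎
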